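\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\co}{conv}
\newcommand{\id}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\Sn}{\mathcal S^{(n)}}
\newcommand{\Fn}{\mathcal F^{(n)}}
\newcommand{\Lip}{\mathrm{Lip}}
\numberwithin{equation}{section}

\title{The generalised quantum Stein's lemma for concentrated sources\\ and at positive Wasserstein radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girardi, Lee, Hayashi and Lami proved that the generalised quantum Stein's lemma survives perturbations of an i.i.d.\ null hypothesis of size $o(n)$ in the quantum Wasserstein distance of order~1. We go beyond both the i.i.d.\ reference state and the sublinear radius. We work with finite-dimensional sites and closed convex alternatives that are stable under replacing one site by a fixed full-rank state. First, we show that a source obeys Stein's lemma against all such alternatives, closed under tensor products or not, if and only if it has a concentration of measure property. The sufficiency is a finite-blocklength bound that also covers composite null hypotheses. Second, we bound the loss of exponent caused by a Wasserstein perturbation of an arbitrary null hypothesis; for the maximally mixed alternative and small radii, the bound is attained. Third, if the alternatives are also closed under tensor products and permutation twirl, we compute the Stein exponent of the Wasserstein ball of radius $\delta n$ around $\rho^{\otimes n}$. At type~I error $\e$, it is the least regularised relative entropy of resource within trace distance $\delta/\e$ of $\rho$.
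\end{abstract}

\tableofcontents

\section{Introduction}

The quantum Stein's lemma~\cite{HP,ON} gives the relative entropy its operational meaning. Among tests that accept $\rho^{\otimes n}$ with probability at least $1-\e$, the smallest probability of accepting $\sigma^{\otimes n}$ is $e^{-nD(\rho\|\sigma)+o(n)}$. The generalised quantum Stein's lemma (GQSL) allows a convex set $\Sn$ of correlated states, such as the separable ones, in place of $\sigma^{\otimes n}$. The exponent is then the regularised relative entropy $D^\infty(\rho\|\mathcal S)$. The statement goes back to Brand\~ao and Plenio~\cite{BP}, whose argument had a gap~\cite{gap}. It was proved by Hayashi and Yamasaki~\cite{HY} and by Lami~\cite{Lami}.

The assumption that the null hypothesis is exactly independent and identically distributed (i.i.d.) has since been weakened in stages. Lami~\cite{Lami} allowed a bounded number of defects, and Mazzola, Sutter and Renner~\cite{MSR} a sublinear number. Girardi, Lee, Hayashi and Lami~\cite{GLHL} then covered all families of states at Wasserstein distance $o(n)$ from $\rho^{\otimes n}$. In each of these results the source stays near one i.i.d.\ state, and the density of defects tends to zero.
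\begin{center}
\emph{Which property of the source makes the lemma true,\\ and what happens when the density of defects stays positive?}
\end{center}

In this work we identify the property as concentration of measure. It is necessary and sufficient for the lemma to hold against all closed convex alternatives that are stable under single-site replacements (Theorem~\ref{thm:main}). For a positive density of defects we prove a stability bound around any null hypothesis (Theorem~\ref{thm:stab}). Around an i.i.d.\ state, and for alternatives closed under permutation twirl, we find the exact exponent (Theorem~\ref{thm:ball}). Section~\ref{sec:app} derives the main theorem of~\cite{GLHL} with an explicit remainder, and treats compound and arbitrarily varying sources without any permutation symmetry. The proofs in Section~\ref{sec:proofs} use no earlier version of the GQSL.

\subsection{Preliminary notation}

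Throughout, $\HH=\mathbb C^d$ with $2\le d<\infty$, $u=\id/d$ is the maximally mixed state, logarithms are natural, and $h$ is the binary entropy. A \emph{source} is a sequence of states $\rho_n$ on $\HH^{\otimes n}$. A \emph{test} is an operator $0\le T\le\id$. An operator is \emph{trivial on} $J\subseteq[n]=\{1,\dots,n\}$ if it has the form $\id_J\otimes X$. For Hermitian $X$, we write $X_+$ for its positive part and $\{X\ge a\}$ for its spectral projector on $[a,\infty)$. The Hilbert--Schmidt norm is $\|\cdot\|_2$.

We use the following facts about $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ and the measured relative entropy $D_M$~\cite{BFT,HP}:
\begin{gather}
D_M(\rho\|\sigma)=\sup_{Y>0}\big(\Tr\rho\log Y-\log\Tr\sigma Y\big)\le D(\rho\|\sigma),\label{eq:var}\\
\lim_{k\to\infty}\tfrac1kD_M(\rho^{\otimes k}\|\sigma^{\otimes k})=D(\rho\|\sigma).\label{eq:HP}
\end{gather}

\subsection{Composite testing and the axioms on the alternative}

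Let $\FF$ and $\Sn$ be nonempty sets of states on $\HH^{\otimes n}$. For $X\ge0$ put $\beta(X)=\sup_{\sigma\in\Sn}\Tr\sigma X$, and define
\begin{align*}
D_H^\e(\FF\|\Sn)&=-\log\min\big\{\beta(T):\ T\text{ a test},\ \Tr\rho T\ge1-\e\ \ \forall\rho\in\FF\big\},\\
D(\FF\|\Sn)&=\inf\big\{D(\rho\|\sigma):\ \rho\in\FF,\ \sigma\in\Sn\big\}.
\end{align*}
One test has to serve all of $\FF$, so $D_H^\e$ does not change if $\FF$ is replaced by its convex hull $\co\FF$. For convex sets it equals the infimum of $D_H^\e(\rho\|\sigma)$ over pairs~\cite[Lemma~31]{FFF}, which is the definition in~\cite{GLHL}.

We refer to the following conditions on $\mathcal S=(\Sn)_n$; the first four labels are those of~\cite{GLHL}.
\begin{description}
\item[(CC)] Every $\Sn$ is nonempty, closed and convex.
\item[(TEN)] If $\sigma\in\Sn$ and $\sigma'\in\mathcal S^{(m)}$, then $\sigma\otimes\sigma'\in\mathcal S^{(n+m)}$.
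\item[(FR)] Some state in $\mathcal S^{(1)}$ has full rank.
\item[(REP)] For a fixed full-rank state $\sigma_{\rm full}$, replacing any one site by $\sigma_{\rm full}$ maps $\Sn$ into itself.
\item[(TW)] The permutation twirl $\mathcal P(X)=\frac1{n!}\sum_\pi U_\pi XU_\pi^\dagger$ maps $\Sn$ into itself.
\end{description}
The Brand\~ao--Plenio axioms imply all five. Under (TEN), Fekete's lemma shows that the limit $D^\infty(\rho\|\mathcal S)=\lim_n\frac1nD(\rho^{\otimes n}\|\Sn)$ exists.

\subsection{The quantum Wasserstein distance of order 1}

We work with the dual description from~\cite{DMTL}. For Hermitian $H$ and traceless Hermitian $X$,
\[
\|H\|_\Lip=2\max_{i\in[n]}\ \min_{K=K^\dagger\text{ trivial on }i}\|H-K\|_\infty,
\qquad
\|X\|_{W_1}=\max_{\|H\|_\Lip\le1}\Tr XH .
\]
In particular, $\|H\|_\Lip\le\ell$ if for every $i$ there is $K_i$, trivial on $i$, with $K_i\le H\le K_i+\ell\id$. We need three elementary properties.
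\begin{description}
\item[(W1)] If $\Tr_iX=0$ for some $i$, then $\|X\|_{W_1}\le\frac12\|X\|_1$.
\item[(W2)] The distance is invariant under permutations, additive on tensor products, and does not increase when part of each site is discarded. For one site it is the trace distance~\cite{DMTL}.
\item[(W3)] For every $J\subseteq[n]$ there is a Hermitian $H_J$, trivial on $J$, with $\|H-H_J\|_\infty\le|J|\,\|H\|_\Lip$. Hence two states with the same marginal outside $J$ are at distance at most $2|J|$.
\end{description}
For (W3), note that the normalised partial trace over one site is a contraction in operator norm and moves $H$ by at most $\|H\|_\Lip$; apply it to the sites of $J$ in turn.

The \emph{$\delta$-neighbourhood} of a set of states $\FF$ is the set of states
\[
\FF^{[\delta]}=\big\{\rho':\ \|\rho'-\rho\|_{W_1}\le n\delta\ \text{ for some }\rho\in\FF\big\}.
\]

\subsection{Concentrated sources}

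A source is \emph{$W_1$ almost i.i.d.\ along $\rho$} if $\|\rho_n-\rho^{\otimes n}\|_{W_1}=o(n)$~\cite{GDL}. Our condition mentions no reference state. It asks for a law of large numbers for the logarithms of operators that depend weakly on each site.

\begin{Def}
An operator $A>0$ on $\HH^{\otimes n}$ is \emph{$\ell$-balanced}, written $A\in\mathcal A_\ell$, if for each site $i$ there is $B_i$, trivial on $i$, such that $B_i\le A\le e^\ell B_i$. The \emph{fluctuation} of a state $\rho$ on $\HH^{\otimes n}$ is
\[
\kappa(\rho)=\frac1{2n}\sup_{A\in\mathcal A_1}\Tr\Big[\rho\,\big|\log A-\Tr[\rho\log A]\,\id\big|\Big].
\]
For a set of states, $\kappa(\FF)=\sup_{\rho\in\FF}\kappa(\rho)$. A source is \emph{concentrated} if $\kappa(\rho_n)\to0$.
\end{Def}

The class $\mathcal A_\ell$ is closed under sums, positive multiples and inverses. Operator monotonicity of the logarithm gives
\begin{equation}\label{eq:lip}
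A\in\mathcal A_\ell\quad\Longrightarrow\quad\|\log A\|_\Lip\le\ell .
\end{equation}
If $A\in\mathcal A_\ell$ and $\ell\ge1$, then $A^{1/\ell}\in\mathcal A_1$, because $x^{1/\ell}$ is operator monotone. Writing $m=\Tr\rho\log A$, we obtain in this case
\begin{equation}\label{eq:dev}
\Tr\rho(\log A-m)_+=\Tr\rho(m-\log A)_+\le n\ell\,\kappa(\rho).
\end{equation}

\begin{prop}[Examples]\label{prop:ex}
Let $\rho,\rho'$ be states on $\HH^{\otimes n}$.
\begin{enumerate}
\item[(a)] If $\rho$ is a product over a partition of $[n]$ into blocks of size at most $b$, then $\kappa(\rho)\le\frac12\sqrt{b/n}$.
\item[(b)] If moreover $U$ is a depth-$t$ circuit of two-site unitaries, then $\kappa(U\rho U^\dagger)\le2^t\sqrt{b/n}$.
\item[(c)] In general, $\kappa(\rho')\le\kappa(\rho)+\frac1n\|\rho-\rho'\|_{W_1}+\frac{\log2}{2n}$.
\end{enumerate}
In particular, a state within distance $n\delta$ of a product of single-site states has $\kappa\le\delta+n^{-1/2}$.
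\end{prop}

The proof is in Section~\ref{sec:ouv}. Thus all $W_1$ almost i.i.d.\ sources are concentrated. So are non-stationary product sources, products of entangled blocks of size $o(n)$, and outputs of circuits of depth $\frac13\log_2n$ on product inputs, together with all their perturbations of size $o(n)$.

\subsection{Comparison with previous works}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Work & Null hypothesis & Alternative hypothesis\\
\midrule
Hayashi--Yamasaki~\cite{HY} & i.i.d. & (CC), (TEN), (FR)\\
Lami~\cite{Lami} & $O(1)$ defects & Brand\~ao--Plenio axioms\\
Mazzola--Sutter--Renner~\cite{MSR} & $o(n)$ defects & Brand\~ao--Plenio axioms\\
Girardi et al.~\cite{GLHL} & within $o(n)$ of $\rho^{\otimes n}$ in $W_1$ & (CC), (TEN), (REP)\\
\midrule
Theorem~\ref{thm:main} & any sets with $\kappa\to0$ & (CC), weak (REP)\\
Theorem~\ref{thm:ball} & $W_1$ ball of radius $\delta n$ around $\rho^{\otimes n}$ & (CC), weak (REP), (TW)\\
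\bottomrule
\end{tabular}
\caption{Versions of the GQSL. Weak (REP) is condition~\eqref{eq:rep}.}\label{tab}
\end{table}

The closest earlier result is the main theorem of~\cite{GLHL}; see Table~\ref{tab}. Theorem~\ref{thm:main} contains it (Corollary~\ref{cor:glhl}). It drops the i.i.d.\ reference state and (TEN), weakens (REP), holds at finite $n$, and shows that no larger class of sources is possible under its assumptions on the alternative. Theorems~\ref{thm:stab} and~\ref{thm:ball} concern radii linear in $n$, which the testing results of~\cite{GLHL} do not reach.

Several other works relax the null hypothesis. Compound i.i.d.\ sources are treated in~\cite{LRT}, mixtures of i.i.d.\ sources in~\cite{KY}, and composite classical sources in~\cite{LamiCl}. Schmitt and Sutter~\cite[Section~4.5]{SS} allow a general sequence of null states, taking a strong converse as a hypothesis; here the strong converse is a conclusion. Bergh and LaRacuente~\cite{BL} use de Finetti measures to describe the largest permutation-closed class of sources on which one test attains a given exponent with vanishing error. Theorem~\ref{thm:main} addresses a different situation, where neither hypothesis need have any symmetry and the exponent can depend on the order of the sites. Theorem~\ref{thm:ball} shares with~\cite{BL,KY} the principle that a mixture is governed by its i.i.d.\ components. The additional step is to determine which mixtures lie in a Wasserstein ball. For an i.i.d.\ null hypothesis, finite-blocklength bounds were obtained in~\cite{GL}, including the regime of exponentially small type~I error, which we do not address.

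Our proofs borrow several ideas. Mazzola, Sutter and Renner observed that the logarithm of a locally depolarised state is a Lipschitz observable~\cite[proof of Proposition~3.1]{MSR}. We apply this observation to tests, and to other operator monotone functions. Smoothing a test by local noise is the basis of the converses in~\cite{LvHV,BDR}. The dual description of the measured relative entropy between convex sets is used in~\cite{FFF}, and rounding followed by pinching in~\cite{HY}. Concentration of Lipschitz observables in product states is known~\cite{DMTL,DR}. In the classical setting, Marton and Shields~\cite{MS} related concentration to relative entropy for stationary processes, and Barni and Tondi~\cite{BT} studied testing against an adversary with a linear distortion budget.

\section{A generalised quantum Stein's lemma beyond almost i.i.d.\ sources}

\begin{assumption}[Conditions on the alternatives]\label{ass}
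The sets $\Sn$ satisfy (CC), and there is an operator $\omega>0$ on $\HH$, independent of $n$, with the following property. For every $\sigma\in\Sn$ and every site $i$,
\begin{equation}\label{eq:rep}
\omega_i\otimes\Tr_i\sigma\le\sigma'\qquad\text{for some }\sigma'\in\Sn .
\end{equation}
\end{assumption}

Condition (REP) gives~\eqref{eq:rep} with $\omega=\sigma_{\rm full}$, so the assumptions of~\cite{GLHL} imply ours. Allowing $\Tr\omega<1$ admits further examples. For instance, the closed convex hull of any set of product states whose factors are all at least $\lambda\id$ satisfies~\eqref{eq:rep} with $\omega=\lambda\id$ and $\sigma'=\sigma$.

Our error terms depend on the alternative only through $\Lambda=\Tr\omega^{-1}$. Since $\Tr\omega\le1$, we have $\Lambda\ge d^2\ge4$. Put $Z_s=1+(\Lambda-1)s$ and, for $x\ge0$,
\begin{equation}\label{eq:g}
g(x)=\inf_{0<s\le1}\Big(\log Z_s+x\log\frac1s\Big)=
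\begin{cases}h(x)+x\log(\Lambda-1)&\text{if }x\le1-1/\Lambda,\\ \log\Lambda&\text{otherwise.}\end{cases}
\end{equation}
For $0<x\le1-1/\Lambda$ the minimiser is $s=x/((1-x)(\Lambda-1))$. Hence for $x\le\frac12$ the infimum may be restricted to $s\le1/e$. The function $g$ is continuous, concave and nondecreasing, with $g(0)=0$. Finally, let $c_n=\log\big(2e(n\log\Lambda+2)\big)$.

\begin{thm}[GQSL for concentrated sources]\label{thm:main}\leavevmode
\begin{enumerate}
\item \emph{(Finite-blocklength bound.)} Let Assumption~\ref{ass} hold and let $\e\in(0,1)$. For every $n$ and every nonempty set $\FF$ of states on $\HH^{\otimes n}$ with $\kappa=\kappa(\FF)\le\frac12\min\{\e,1-\e\}$,
\begin{equation}\label{eq:main}
-n\,g\Big(\frac\kappa\e\Big)-c_n\ \le\ D_H^\e(\FF\|\Sn)-D(\co\FF\|\Sn)\ \le\ n\,g\Big(\frac\kappa{1-\e}\Big)+\frac{\log2}{1-\e}.
\end{equation}
\item \emph{(Characterisation.)} A source $(\rho_n)_n$ is concentrated if and only if
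\begin{equation}\label{eq:stein}
D_H^\e(\rho_n\|\Sn)=D(\rho_n\|\Sn)+o(n)\qquad\forall\e\in(0,1)
\end{equation}
holds for every $\mathcal S$ satisfying Assumption~\ref{ass}. If the source is not concentrated, then~\eqref{eq:stein} already fails for some $\mathcal S$ satisfying (CC) and (REP) with $\sigma_{\rm full}=u$.
\end{enumerate}
\end{thm}

In part~1, only the members of $\FF$ need small fluctuation. They may be far from each other, and their mixtures may fluctuate strongly. In part~2, we do not claim that the alternative for which~\eqref{eq:stein} fails satisfies (TEN).

Wasserstein robustness itself needs no assumption on the null hypothesis.

\begin{thm}[Stability around an arbitrary null hypothesis]\label{thm:stab}
Let $\delta\ge0$ and $\e,\eta>0$ with $\e+\eta<1$.
\begin{enumerate}
\item \emph{(Robust tests.)} Under Assumption~\ref{ass}, for every $n$ and every nonempty set $\FF$ of states on $\HH^{\otimes n}$,
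\[
D_H^{\e+\eta}(\FF^{[\delta]}\|\Sn)\ \ge\ D_H^\e(\FF\|\Sn)-n\,g\Big(\frac\delta\eta\Big)-\log\frac e\eta .
\]
\item \emph{(Optimality.)} Let $\Sn=\{u^{\otimes n}\}$ and $\omega=u$, so that $\Lambda=d^2$. If $g(\delta/\eta)\le\log d$, there is a source $(\rho_n)_n$ with
\[
D_H^{\e+\eta}(\{\rho_n\}^{[\delta]}\|\Sn)=D_H^\e(\rho_n\|\Sn)-n\,g\Big(\frac\delta\eta\Big)+o(n).
\]
\end{enumerate}
\end{thm}

The same function controls the relative entropy.

\begin{prop}[Continuity]\label{prop:cont}
Under Assumption~\ref{ass}, all states $\rho,\rho'$ on $\HH^{\otimes n}$ satisfy
\[
\big|D(\rho\|\Sn)-D(\rho'\|\Sn)\big|\le n\,g(w),\qquad w=\tfrac1n\|\rho-\rho'\|_{W_1}.
\]
\end{prop}

Since $\Lambda\le d/\lambda_{\min}(\omega)$, this improves the modulus $3h(w)+6w\log(d/\lambda_{\min}(\omega))$ of~\cite[Proposition~3.1]{MSR}. For $\Sn=\{u^{\otimes n}\}$ and $w\le1-d^{-2}$ it is the entropy bound of De Palma and Trevisan~\cite[Theorem~9.1]{DT}.

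Our last result determines the exponent at every radius.

\begin{thm}[GQSL at positive Wasserstein radius]\label{thm:ball}
Let Assumption~\ref{ass} and (TW) hold. Let $\rho$ be a state on $\HH$, let $\delta\ge0$ and $\e\in(0,1)$, and put $\mathcal B_n=\{\rho^{\otimes n}\}^{[\delta]}$. Then, with $\tau$ ranging over states on $\HH$,
\begin{equation}\label{eq:ball}
D_H^\e(\mathcal B_n\|\Sn)=\min_{\frac12\|\tau-\rho\|_1\le\delta/\e}D(\tau^{\otimes n}\|\Sn)+o(n).
\end{equation}
If (TEN) holds as well, and in particular under the Brand\~ao--Plenio axioms,
\begin{equation}\label{eq:ball2}
\lim_{n\to\infty}\frac1nD_H^\e(\mathcal B_n\|\Sn)=\min_{\frac12\|\tau-\rho\|_1\le\delta/\e}D^\infty(\tau\|\mathcal S).
\end{equation}
\end{thm}

At positive radius the exponent therefore depends on $\e$ in general. For $\Sn=\{\sigma^{\otimes n}\}$ with $\sigma>0$, it is the single-letter minimum of $D(\tau\|\sigma)$ over a trace-distance ball.

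Proposition~\ref{prop:cont} is proved in Section~\ref{sec:ouv}, Theorem~\ref{thm:main} in Sections~\ref{sec:suff} and~\ref{sec:nec}, Theorem~\ref{thm:stab} in Section~\ref{sec:stab}, and Theorem~\ref{thm:ball} in Section~\ref{sec:ball}.

\begin{rem}
Condition (TW) cannot be dropped from~\eqref{eq:ball}. Take distinct full-rank states $\rho,\sigma$, let $\Sn$ consist of the alternating product $\rho\otimes\sigma\otimes\rho\otimes\cdots$, and let $\delta=\frac12\|\rho-\sigma\|_1$. Then $\Sn\subseteq\mathcal B_n$, so the left-hand side is bounded, whereas the minimum grows linearly.
\end{rem}

\section{Applications}\label{sec:app}

Assumption~\ref{ass} is in force throughout this section, and $\e\in(0,1)$ is fixed.

\subsection{Almost product null hypothesis}

\begin{cor}\label{cor:glhl}
Let $\pi_n$ be arbitrary products of $n$ single-site states, let $\delta_n\to0$, and let $\emptyset\ne\Fn\subseteq\{\pi_n\}^{[\delta_n]}$. Then
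\[
D_H^\e(\Fn\|\Sn)=D(\pi_n\|\Sn)+O\big(n\,g(\delta_n)+\sqrt n\log n\big)
\]
as $n\to\infty$, with a constant that depends only on $\e$ and $\Lambda$.
\end{cor}

\begin{proof}
Proposition~\ref{prop:ex} gives $\kappa(\Fn)\le\delta_n+n^{-1/2}$, so~\eqref{eq:main} applies for large $n$. Its error terms have the stated order, since $g$ is subadditive and $g(cx)\le c\,g(x)$ for $c\ge1$. The set $\{\pi_n\}^{[\delta_n]}$ is convex, so Proposition~\ref{prop:cont} gives $|D(\co\Fn\|\Sn)-D(\pi_n\|\Sn)|\le n\,g(\delta_n)$.
\end{proof}

For $\pi_n=\rho^{\otimes n}$ and under (TEN), dividing by $n$ gives the main theorem of~\cite{GLHL}.

\begin{rem}
Condition~\eqref{eq:rep} cannot be traded for (TEN) and (FR) here. For qubits, let $\rho_m=|0^{m-1}1\rangle\langle0^{m-1}1|$, and let $\Sn$ be the convex hull of the $n$-site tensor products of $u$ and the states $\rho_m$, $m\ge1$. Then $\pi_n=|0^n\rangle\langle0^n|$ has $D(\pi_n\|\Sn)=n\log2$, although $\rho_n\in\Sn$ is at distance $1$ from $\pi_n$.
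\end{rem}

\subsection{Compound almost i.i.d.\ null hypothesis}

Let $\mathcal R$ be a nonempty set of states on $\HH$, and let $\mathcal R_n^{\rm iid}=\{\tau^{\otimes n}:\tau\in\mathcal R\}$. The first part of the next lemma is the standard Carath\'eodory argument, as used in~\cite{LRT,GLHL}.

\begin{lemma}\label{lem:cara}
We have $D(\co\mathcal R_n^{\rm iid}\|\Sn)\ge\inf_{\tau\in\mathcal R}D(\tau^{\otimes n}\|\Sn)-d^2\log(n+1)$. Under (TEN), $\frac1nD(\tau^{\otimes n}\|\Sn)$ converges to $D^\infty(\tau\|\mathcal S)$ uniformly in $\tau$, and the limit is continuous.
\end{lemma}

\begin{proof}
The operators $\tau^{\otimes n}$ span a real space of dimension at most $(n+1)^{d^2-1}$. Every element of the convex hull is therefore a mixture $\sum_{j=1}^Np_j\tau_j^{\otimes n}$ with $\tau_j\in\mathcal R$ and $N\le(n+1)^{d^2}$. The entropy of this mixture exceeds the average entropy by at most $\log N$. Hence $D(\sum_jp_j\tau_j^{\otimes n}\|\sigma)\ge\sum_jp_jD(\tau_j^{\otimes n}\|\sigma)-\log N$ for every $\sigma$.

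By Proposition~\ref{prop:cont} and (W2), the functions $\tau\mapsto\frac1nD(\tau^{\otimes n}\|\Sn)$ have the common modulus of continuity $g$ in trace distance. On a compact set, their pointwise convergence is thus uniform.
\end{proof}

The following statement was proved in~\cite[Section~3.1.2]{GLHL} under the additional condition (TW).

\begin{cor}
Assume (TEN). Suppose that $\Fn\subseteq(\mathcal R_n^{\rm iid})^{[\delta_n]}$ with $\delta_n\to0$, and that for each $\tau\in\mathcal R$ some source $\rho_n\in\Fn$ is $W_1$ almost i.i.d.\ along $\tau$. Then
\[
\lim_{n\to\infty}\frac1nD_H^\e(\Fn\|\Sn)=\inf_{\tau\in\mathcal R}D^\infty(\tau\|\mathcal S).
\]
\end{cor}

\begin{proof}
Since $\kappa(\Fn)\to0$, Theorem~\ref{thm:main} reduces the claim to the same limit for $\frac1nD(\co\Fn\|\Sn)$. Proposition~\ref{prop:cont}, applied to the source along $\tau$, bounds its upper limit by $D^\infty(\tau\|\mathcal S)$. For the lower limit, use $\co\Fn\subseteq(\co\mathcal R_n^{\rm iid})^{[\delta_n]}$, Proposition~\ref{prop:cont} and Lemma~\ref{lem:cara}.
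\end{proof}

\subsection{Arbitrarily varying null hypothesis}

Let $\mathcal R_n^{\rm av}=\{\tau_1\otimes\cdots\otimes\tau_n:\tau_i\in\mathcal R\}$.

\begin{cor}
Assume (TEN), and let $\mathcal R_n^{\rm av}\subseteq\Fn\subseteq(\mathcal R_n^{\rm av})^{[\delta_n]}$ with $\delta_n\to0$. Then
\[
\lim_{n\to\infty}\frac1nD_H^\e(\Fn\|\Sn)=\inf_{n\ge1}\frac1nD(\co\mathcal R_n^{\rm av}\|\Sn).
\]
\end{cor}

\begin{proof}
Again $\kappa(\Fn)\to0$. Theorem~\ref{thm:main} and Proposition~\ref{prop:cont} give $D_H^\e(\Fn\|\Sn)=D(\co\mathcal R_n^{\rm av}\|\Sn)+o(n)$. Both sequences of sets on the right are closed under tensor products, so Fekete's lemma applies.
\end{proof}

Under (REP) and (TW), this exponent equals $\inf_{\tau\in\co\mathcal R}D^\infty(\tau\|\mathcal S)$ by~\cite[Section~3.2]{GLHL}. The corollary gives an entropic formula and a strong converse without that symmetry.

\section{Proofs of the main results}\label{sec:proofs}

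\subsection{Ouverture. Balancing a positive operator}\label{sec:ouv}

Our main tool enlarges any positive operator to a balanced one, at a controlled cost in $\beta$. For $0<s\le1$, define commuting completely positive maps $E_i$, and the map $\mathcal N_s$, by
\[
E_i(X)=\id_i\otimes\Tr_i[\omega_iX],\qquad
\mathcal N_s=\prod_{i=1}^n\big((1-s)\,\mathrm{id}+s\Lambda E_i\big).
\]

\begin{lemma}[Balancing]\label{lem:bal}
Let Assumption~\ref{ass} hold, let $0\ne Y\ge0$, and put $A=\mathcal N_s(Y)$ and $\ell=\log(1/s)$.
\begin{enumerate}
\item[(a)] $A\ge Y$ and $A\in\mathcal A_\ell$.
\item[(b)] For every $\sigma\in\Sn$ there is $\tilde\sigma\in\Sn$ with $\mathcal N_s^\dagger(\sigma)\le Z_s^n\tilde\sigma$. In particular, $\beta(A)\le Z_s^n\beta(Y)$.
\item[(c)] Some $\sigma_*\in\Sn$ satisfies $\sigma_*\ge\Lambda^{-n}\id$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:index}
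X\le\Lambda E_i(X)\qquad\text{for all }X\ge0 .
\end{equation}
Diagonalise $\omega=\sum_a\lambda_a|a\rangle\langle a|$ and let $X_{aa}=\langle a|_iX|a\rangle_i\ge0$. Then $E_i(X)=\id_i\otimes\sum_a\lambda_aX_{aa}$. For a vector $v=\sum_a|a\rangle_i\otimes v_a$, the triangle and Cauchy--Schwarz inequalities give
\[
\langle v|X|v\rangle\le\Big(\sum_a\langle v_a|X_{aa}|v_a\rangle^{1/2}\Big)^2
\le\Lambda\sum_a\lambda_a\langle v_a|X_{aa}|v_a\rangle\le\Lambda\langle v|E_i(X)|v\rangle .
\]

(a) By~\eqref{eq:index}, each factor of $\mathcal N_s$ can only increase a positive operator, so $A\ge Y$. Also $A\ge(s\Lambda)^n\Tr[\omega^{\otimes n}Y]\,\id>0$. Fix $i$, and let $X\ge0$ be the result of applying all the other factors to $Y$. Then $A=(1-s)X+s\Lambda E_i(X)$, and~\eqref{eq:index} yields
\[
s\Lambda E_i(X)\le A\le\Lambda E_i(X).
\]
So we may take $B_i=s\Lambda E_i(X)$.

(b) The adjoint of the $i$th factor maps $\sigma\in\Sn$ to
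\[
(1-s)\sigma+s\Lambda\,\omega_i\otimes\Tr_i\sigma\le(1-s)\sigma+s\Lambda\sigma'.
\]
By convexity, the right-hand side is $Z_s$ times an element of $\Sn$. The adjoints are positive maps, so we can iterate over $i$.

(c) Applying~\eqref{eq:rep} at each site in turn gives $\omega^{\otimes n}\le\sigma_*$ for some $\sigma_*\in\Sn$. Moreover, $\omega\ge\Lambda^{-1}\id$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Both relative entropies are finite by Lemma~\ref{lem:bal}(c). Fix $s$ and $\sigma\in\Sn$, and take $\tilde\sigma$ from Lemma~\ref{lem:bal}(b). Let $Y>0$ act on $nk$ sites and put $A=\mathcal N_s^{\otimes k}(Y)$. Lemma~\ref{lem:bal}(a) on $nk$ sites, together with~\eqref{eq:lip}, (W2) and~\eqref{eq:var}, gives
\begin{align*}
\Tr\rho^{\otimes k}\log Y&\le\Tr\rho^{\otimes k}\log A\le\Tr\rho'^{\otimes k}\log A+knw\ell\\
&\le kD(\rho'\|\sigma)+\log\Tr\sigma^{\otimes k}A+knw\ell\\
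&\le kD(\rho'\|\sigma)+\log\Tr\tilde\sigma^{\otimes k}Y+kn(\log Z_s+w\ell).
\end{align*}
Take the supremum over $Y$, divide by $k$, and use~\eqref{eq:HP}. This gives $D(\rho\|\tilde\sigma)\le D(\rho'\|\sigma)+n(\log Z_s+w\ell)$. Optimise over $\sigma$ and $s$, and then exchange $\rho$ and $\rho'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
By~\eqref{eq:lip} and Cauchy--Schwarz, $2n\kappa(\rho)$ is at most the largest standard deviation, in the state $\rho$, of an observable with Lipschitz constant at most $1$.

(a) This is the Efron--Stein argument. Purify the state of each block $J$ to $\psi_J$. Let $\psi=\bigotimes_J\psi_J$, and let $P_J$ be the projector onto $\psi_J$. These projectors commute, so $\id-\prod_JP_J\le\sum_J(\id-P_J)$. With $H_J$ from (W3) we have $(\id-P_J)H_J\psi=0$. Therefore
\begin{equation}\label{eq:ES}
\operatorname{Var}_\rho H=\Big\|\Big(\id-\prod_JP_J\Big)H\psi\Big\|^2\le\sum_J\big\|(\id-P_J)(H-H_J)\psi\big\|^2\le nb\,\|H\|_\Lip^2 .
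\end{equation}

(b) For each site $i$ there is a set $J$ of at most $2^t$ sites that supports $UXU^\dagger$ for every $X$ acting on $i$. The operator $U^\dagger H_JU$ commutes with all such $X$, so it is trivial on $i$. Hence $\|U^\dagger HU\|_\Lip\le2^{t+1}\|H\|_\Lip$. Now apply~\eqref{eq:ES} to $U^\dagger HU$.

(c) Let $W=\|\rho-\rho'\|_{W_1}$, and scale $A\in\mathcal A_1$ so that $\Tr\rho'\log A=0$. Then $|\Tr\rho\log A|\le W$. Since $A+A^{-1}\in\mathcal A_1$, the operator $G=\log(A+A^{-1})$ has $\|G\|_\Lip\le1$. It also satisfies $|\log A|\le G\le|\log A|+\log2$. Thus
\[
\Tr\rho'|\log A|\le\Tr\rho\,|\log A|+\log2+W\le2n\kappa(\rho)+2W+\log2.\qedhere
\]
\end{proof}

\subsection{First act. Concentration is sufficient}\label{sec:suff}

We prove~\eqref{eq:main}. Fix $s\le1/e$, so that $\ell=\log(1/s)\ge1$ and~\eqref{eq:dev} is available. Since $\kappa/\e$ and $\kappa/(1-\e)$ are at most $\frac12$, optimising over such $s$ will produce $g$.

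\subsubsection{Converse}

Let $T$ be a test with $\Tr\rho T\ge1-\e$ for all $\rho\in\FF$, and let $A=\mathcal N_s(T)$. Fix $\rho\in\FF$ and put $m=\Tr\rho\log A$. We use $A\ge T$, and then concavity of $x\mapsto\log(1+e^{-m}x)$ on $[0,1]$:
\[
\Tr\rho\log(\id+e^{-m}A)\ge\Tr\rho\log(\id+e^{-m}T)\ge(1-\e)\log(1+e^{-m})\ge-(1-\e)m .
\]
By $\log(1+e^x)\le\log2+x_+$ and~\eqref{eq:dev}, the left-hand side is at most $\log2+n\ell\kappa$. Hence
\[
\Tr\rho\log A\ge-\frac{\log2+n\ell\kappa}{1-\e}.
\]
This inequality is linear in $\rho$, so it holds on $\co\FF$. By~\eqref{eq:var} and Lemma~\ref{lem:bal}(b),
\[
D(\co\FF\|\Sn)\ge-\log\beta(T)-n\Big(\log Z_s+\frac{\kappa\,\ell}{1-\e}\Big)-\frac{\log2}{1-\e}.
\]
Optimising over $T$ and $s$ gives the upper bound in~\eqref{eq:main}.

\subsubsection{Achievability}

We first find one operator that witnesses the relative entropy for the whole null hypothesis.

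\begin{lemma}\label{lem:wit}
For every $R<D(\co\FF\|\Sn)-c_n$ there is $Y>0$ with $\beta(Y)=1$ and $\Tr\rho\log Y\ge R$ for all $\rho\in\FF$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closure of $\co\FF$. By Proposition~\ref{prop:cont}, $D(\mathcal C\|\Sn)=D(\co\FF\|\Sn)$. Consider
\[
f(Y;\rho,\sigma)=\Tr\rho\log Y-\Tr\sigma Y+1 .
\]
Fix $(\rho,\sigma)\in\mathcal C\times\Sn$. The state $\bar\sigma=(\sigma+\sigma_*)/2$ lies in $\Sn$ and has spectrum in $[\Lambda^{-n}/2,1]$. Round its eigenvalues up to integer powers of $e$. The resulting operator $\hat\sigma$ satisfies $\bar\sigma\le\hat\sigma\le e\bar\sigma$ and has $v\le n\log\Lambda+2$ distinct eigenvalues. Let $\hat\rho$ be the pinching of $\rho$ by the spectral projectors of $\hat\sigma$. Then $\hat\rho$ commutes with $\hat\sigma$, and $\rho\le v\hat\rho$ by the pinching inequality~\cite{Hay}.

For $\zeta>0$ let $Y=\frac12\hat\sigma^{-1}(\hat\rho+\zeta\id)$. Since $\sigma\le2\hat\sigma$, we have $\Tr\sigma Y\le1+\zeta d^n$. Moreover,
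\[
\Tr\rho\log Y=\Tr\rho\log(\hat\rho+\zeta\id)-\Tr\rho\log\hat\sigma-\log2\ge D(\rho\|\bar\sigma)-\log(2ev).
\]
Letting $\zeta\to0$ gives $\sup_{Y>0}f(Y;\rho,\sigma)\ge D(\mathcal C\|\Sn)-c_n$.

The function $f$ is continuous, concave in $Y$, and affine on the compact convex set $\mathcal C\times\Sn$. Sion's minimax theorem~\cite{Sion} gives $\sup_Y\min_{\rho,\sigma}f=\min_{\rho,\sigma}\sup_Yf>R$. So some $Y>0$ satisfies
\[
\Tr\rho\log Y\ge R+\beta(Y)-1\ge R+\log\beta(Y)\qquad\forall\rho\in\mathcal C .
\]
Divide this $Y$ by $\beta(Y)$.
\end{proof}

Take $R$ and $Y$ as in the lemma, let $A=\mathcal N_s(Y)$, and for $t>n\ell\kappa/\e$ define
\[
T=\{\log A\ge R-t\}.
\]
For $\rho\in\FF$ we have $m=\Tr\rho\log A\ge R$, since $A\ge Y$. Markov's inequality and~\eqref{eq:dev} give
\[
\Tr\rho(\id-T)\le\frac1t\Tr\rho(m-\log A)_+<\e .
\]
Furthermore $T\le e^{t-R}A$, so $\beta(T)\le e^{t-R}Z_s^n$. Letting $t$ decrease to $n\ell\kappa/\e$, we obtain
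\[
D_H^\e(\FF\|\Sn)\ge R-n\Big(\log Z_s+\frac{\kappa\,\ell}\e\Big).
\]
Optimising over $R$ and $s$ completes the proof of~\eqref{eq:main}. In particular, every concentrated source satisfies~\eqref{eq:stein} under Assumption~\ref{ass}.

\subsection{Second act. Concentration is necessary}\label{sec:nec}

If a source is not concentrated, a balanced operator splits it into two distant parts. We shall put one part into the alternative and test for the other. The difficulty is that (REP) forces the alternative to contain all states obtained by replacing \emph{any} set of sites, however large. The next lemma handles all these sets at once. Let $R_i(X)=u_i\otimes\Tr_iX$ and $R_I=\prod_{i\in I}R_i$.

\begin{lemma}[Separation survives replacements]\label{lem:sep}
Let $A\in\mathcal A_1$ and $0<k\le1$, and put $P=\{\log A\le-kn/2\}$ and $Q=\{\log A\ge kn/2\}$. If $X=PXP$ and $Y=QYQ$, then for every $I\subseteq[n]$,
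\[
\big|\Tr[Y R_I(X)]\big|\le e^{-k^2n/(2\pi e)}\,\|X\|_2\|Y\|_2 .
\]
\end{lemma}

\begin{proof}
Assume $\|X\|_2=\|Y\|_2=1$. For $z\in\mathbb C$ define
\[
\Phi_z=\prod_{i\in I}\big(z\,\mathrm{id}+(1-z)R_i\big),\qquad f(z)=\Tr[Y\Phi_z(X)].
\]
Then $f$ is a polynomial, and we must bound $f(0)$. We give two bounds at $z=e^{\mathrm i\theta}$, $|\theta|\le\pi$.

Each $R_i$ is an orthogonal projection for the Hilbert--Schmidt inner product. Each factor $R_i+z(\mathrm{id}-R_i)$ is therefore unitary, and $|f(z)|\le1$.

For the second bound, use the norm $\|M\|_A=\|A^{1/2}MA^{1/2}\|_2$. A unitary $U$ on site $i$ satisfies $U^\dagger AU\le eB_i\le eA$, that is, $\|A^{1/2}UA^{-1/2}\|_\infty^2\le e$. Hence $\|UMU^\dagger\|_A\le e\|M\|_A$. Since $R_i$ is an average of such conjugations, $\|R_i(M)\|_A\le e\|M\|_A$ as well. It follows that
\[
|f(z)|\le\|A^{-1/2}YA^{-1/2}\|_2\,\big(1+e|1-z|\big)^n\,\|X\|_A\le e^{-kn/2}\,e^{ne|\theta|}\,e^{-kn/2}.
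\]

Together, the two bounds give $\log|f(e^{\mathrm i\theta})|\le-n(k-e|\theta|)_+$. Since $\log|f|$ is subharmonic,
\[
\log|f(0)|\le-\frac n{2\pi}\int_{-\pi}^\pi(k-e|\theta|)_+\,d\theta=-\frac{nk^2}{2\pi e}.\qedhere
\]
\end{proof}

Now suppose that $(\rho_n)_n$ satisfies~\eqref{eq:stein} for every $\mathcal S$ with (CC) and (REP), where $\sigma_{\rm full}=u$. Suppose also, for a contradiction, that $\kappa(\rho_n)>k$ for some $k\in(0,1]$ and all $n$ in an infinite set $\mathbb I$. Put $\gamma=k^2/(4\pi e)$, and let $S_n$ be the von Neumann entropy of $\rho_n$.

\paragraph{Step 1: The spectrum of the source is flat.}
For the alternative $\{u^{\otimes n}\}$,~\eqref{eq:stein} says that
\begin{equation}\label{eq:flat}
\min\{\Tr T:\ T\text{ a test},\ \Tr\rho_nT\ge1-\e\}=e^{S_n+o(n)}\qquad\forall\e\in(0,1).
\end{equation}
The projector $\{\rho_n>e^{-S_n+\gamma n}\}$ has trace at most $e^{S_n-\gamma n}$. By~\eqref{eq:flat}, its probability under $\rho_n$ tends to zero. Next, suppose that $\{\rho_n<e^{-S_n-\gamma n}\}$ had probability at least $2c>0$ for infinitely many $n$. For those $n$, every test with $\Tr\rho_nT\ge1-c$ would satisfy $c\le e^{-S_n-\gamma n}\Tr T$, contradicting~\eqref{eq:flat}. Hence the spectral projector $\Pi_n$ of $\rho_n$ on $[e^{-S_n-\gamma n},e^{-S_n+\gamma n}]$ obeys
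\begin{equation}\label{eq:typ}
\Tr\rho_n\Pi_n\to1,\qquad\|\Pi_n\|_2^2\le e^{S_n+\gamma n},\qquad\|\Pi_n\rho_n\|_2^2\le e^{-S_n+\gamma n}.
\end{equation}

\paragraph{Step 2: Construction of the alternative.}
For $n\in\mathbb I$, choose $A\in\mathcal A_1$ such that $H=\frac1n\log A$ satisfies $\Tr\rho_nH=0$ and $\Tr\rho_nH_+=\Tr\rho_n(-H)_+>k$. By (W3) with $J=[n]$, the spectrum of $H$ lies in an interval of length $2$. This interval contains $0$, so $\|H\|_\infty\le2$. With $P,Q$ as in Lemma~\ref{lem:sep}, we get $k\le k/2+2\Tr\rho_nQ$, and likewise for $P$. So both projectors have probability at least $k/4$. For large $n\in\mathbb I$,~\eqref{eq:typ} then gives
\[
p=\Tr[P\,\Pi_n\rho_n]\ge k/5,\qquad q=\Tr[Q\,\Pi_n\rho_n]\ge k/5 .
\]
For these $n$ define
\[
\tau_n=\frac1pP\,\Pi_n\rho_nP,\qquad\Sn=\co\{R_I(\tau_n):I\subseteq[n]\}.
\]
For all other $n$ let $\Sn=\{u^{\otimes n}\}$. This sequence satisfies (CC) and (REP) with $\sigma_{\rm full}=u$. In the next two steps, $n\in\mathbb I$ is large and $\psi$ is a purification of $\rho_n$.

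\paragraph{Step 3: At small type I error the exponent vanishes.}
The unit vector $\varphi=p^{-1/2}P\Pi_n\psi$ purifies $\tau_n$, and $\langle\psi|\varphi\rangle=\sqrt p$. If a test satisfies $\Tr\rho_nT\ge1-k/20$, then Cauchy--Schwarz gives
\[
\sqrt{k/5}\le|\langle\psi|T|\varphi\rangle|+|\langle\psi|(\id-T)|\varphi\rangle|\le\sqrt{\Tr\tau_nT}+\sqrt{k/20}.
\]
Thus $\Tr\tau_nT\ge k/20$. Since $\tau_n\in\Sn$,
\begin{equation}\label{eq:small}
D_H^{k/20}(\rho_n\|\Sn)\le\log(20/k).
\end{equation}

\paragraph{Step 4: At large type I error it does not.}
The test $T=Q\Pi_nQ$ has
\[
\Tr\rho_nT=\|\Pi_nQ\psi\|^2\ge|\langle\psi|\Pi_nQ|\psi\rangle|^2=q^2\ge k^2/25 .
\]
By~\eqref{eq:typ}, $\|T\|_2\|\tau_n\|_2\le5e^{\gamma n}/k$. Lemma~\ref{lem:sep} then gives $\beta(T)\le e^{-2\gamma n}\cdot5e^{\gamma n}/k$, so
\begin{equation}\label{eq:large}
D_H^{1-k^2/25}(\rho_n\|\Sn)\ge\gamma n-\log(5/k).
\end{equation}
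By~\eqref{eq:stein}, the left-hand sides of~\eqref{eq:small} and~\eqref{eq:large} differ by $o(n)$. This contradiction completes the proof of Theorem~\ref{thm:main}.

\subsection{Third act. Perturbing an arbitrary null hypothesis}\label{sec:stab}

\subsubsection{Robust tests}

Let $T$ be a test with $\Tr\rho T\ge1-\e$ for all $\rho\in\FF$. Fix $s\in(0,1]$, and put $\ell=\log(1/s)$, $A=\mathcal N_s(T)$ and $R=1+n\delta\ell/\eta$. For $x\ge0$ define
\[
\phi(x)=\frac1R\int_0^R\frac x{x+\eta e^{-t}}\,dt=\frac1R\log\frac{\eta+e^Rx}{\eta+x}.
\]
The integral shows that $\phi$ is operator monotone and concave, with $\phi(0)=0$. The two expressions also give
\[
0\le\phi(x)\le\min\{1,\,e^Rx/\eta\},\qquad\phi(1)\ge1-\eta/R,\qquad x\phi'(x)\le1/R .
\]
Our new test is $T'=\phi(A)$. From $B_i\le A\le e^\ell B_i$ we obtain
\[
\phi(B_i)\le T'\le\phi(e^\ell B_i)\le\phi(B_i)+(\ell/R)\,\id,
\]
so $\|T'\|_\Lip\le\ell/R$. Moreover, $T'\ge\phi(T)\ge\phi(1)T$. If $\rho\in\FF$ and $\|\rho'-\rho\|_{W_1}\le n\delta$, it follows that
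\[
\Tr\rho'T'\ge\Tr\rho T-\frac\eta R-\frac{n\delta\ell}R\ge1-\e-\eta .
\]
Finally, Lemma~\ref{lem:bal}(b) gives
\[
\beta(T')\le\frac{e^R}\eta Z_s^n\,\beta(T)=\frac e\eta\,e^{n(\log Z_s+\ell\delta/\eta)}\,\beta(T).
\]
Optimising over $T$ and $s$ proves part~1 of Theorem~\ref{thm:stab}.

\subsubsection{Optimality}

Let $x=\delta/\eta$. The hypothesis $g(x)\le\log d$ implies $x<1-d^{-2}$. Put $\eta_n=\eta+1/n$ and $r=\lfloor n\delta/\eta_n\rfloor$, and take $n$ so large that $\e+\eta_n\le1$. Let $\mathcal W$ be the set of tensor products of Weyl (generalised Pauli) unitaries with exactly $r$ non-identity factors. Then
\[
|\mathcal W|=\binom nr(d^2-1)^r=e^{ng(x)+o(n)}.
\]
For a pure state $\psi$ let $\xi=|\mathcal W|^{-1}\sum_{W\in\mathcal W}W\psi W^\dagger$. Applying (W1) one site at a time gives $\|\xi-\psi\|_{W_1}\le r$.

For $W\ne W'$ the unitary $W^\dagger W'$ is traceless, so the Haar average of $|\Tr\psi W^\dagger W'|^2$ is $1/(d^n+1)$. We can therefore fix $\psi$ with
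\[
\|\xi\|_2^2\le|\mathcal W|^{-1}+d^{-n}=e^{-ng(x)+o(n)}.
\]
Define
\[
\rho_n=\e\,u^{\otimes n}+(1-\e)\psi,\qquad\rho_n'=\e\,u^{\otimes n}+\eta_n\xi+(1-\e-\eta_n)\psi .
\]
Then $\|\rho_n'-\rho_n\|_{W_1}\le\eta_nr\le n\delta$. The test $\psi$ shows that $D_H^\e(\rho_n\|u^{\otimes n})\ge n\log d$. On the other hand, any test with $\Tr\rho_n'T\ge1-\e-\eta$ satisfies
\[
\frac1n\le\Tr\big[(\e\,u^{\otimes n}+\eta_n\xi)T\big]\le\|\xi\|_2\sqrt{\Tr T},
\]
because $\|u^{\otimes n}\|_2\le\|\xi\|_2$ and $T^2\le T$. Hence $D_H^{\e+\eta}(\{\rho_n\}^{[\delta]}\|u^{\otimes n})\le n\log d-ng(x)+o(n)$. Together with part~1, this proves part~2.

\subsection{Finale. The exponent at positive radius}\label{sec:ball}

Two lemmas describe the permutation-invariant states in a Wasserstein ball. The first combines the measure-and-prepare argument of~\cite{CKMR} with a telescoping estimate like that of~\cite[Lemma~2.3]{MSR}.

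\begin{lemma}[A de Finetti approximation in $W_1$]\label{lem:dF}
For every permutation-invariant state $\rho_n$ on $\HH^{\otimes n}$ there is a probability measure $\mu$ on the states of $\HH$ such that
\[
\Big\|\rho_n-\int\tau^{\otimes n}d\mu(\tau)\Big\|_{W_1}\le4d\,n^{2/3}.
\]
\end{lemma}

\begin{proof}
The canonical purification $\Psi$ of $\rho_n$ lies in the symmetric subspace of $(\mathbb C^{d^2})^{\otimes n}$. By (W2), it suffices to approximate $\Psi$. Let $k=\lceil n^{2/3}\rceil$ and $N_k=\binom{k+d^2-1}k$. Let $d\theta$ be the uniform measure on pure states of $\mathbb C^{d^2}$. Then $N_k\int\theta^{\otimes k}d\theta$ is the projector onto the symmetric subspace of $k$ sites.

Measure the last $k$ sites of $\Psi$ with $N_k\theta^{\otimes k}d\theta$, and replace them by $\theta^{\otimes k}$. Let $\nu$ be the law of the outcome and $\xi_\theta$ the resulting state. By (W3), $\|\Psi-\int\xi_\theta\,d\nu\|_{W_1}\le2k$. Put $q_i(\theta)=\Tr\theta_i\xi_\theta$. On measured sites $q_i=1$, and on the other sites
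\[
\int q_i\,d\nu=N_k\int\Tr\big[(\theta^{\otimes(k+1)}\otimes\id)\Psi\big]d\theta=\frac{N_k}{N_{k+1}}=\frac{k+1}{k+d^2}\ge1-\frac{d^2}k .
\]

Let $R_i^\theta$ replace site $i$ by $\theta$. Since $R_i^\theta(\xi_\theta)\ge\theta_i\xi_\theta\theta_i$, the root fidelity between $\xi_\theta$ and $R_i^\theta(\xi_\theta)$ is at least
\[
\Tr\big(\xi_\theta^{1/2}\theta_i\xi_\theta\theta_i\xi_\theta^{1/2}\big)^{1/2}=\Tr\xi_\theta^{1/2}\theta_i\xi_\theta^{1/2}=q_i .
\]
By the Fuchs--van de Graaf inequality, their trace distance is at most $\sqrt{2(1-q_i)}$. Now write
\[
\xi_\theta-\theta^{\otimes n}=\sum_{i=1}^nR_1^\theta\cdots R_{i-1}^\theta\big(\xi_\theta-R_i^\theta(\xi_\theta)\big).
\]
The $i$th term has zero partial trace over site $i$. By (W1), contractivity of the trace norm and Jensen's inequality, $\int\|\xi_\theta-\theta^{\otimes n}\|_{W_1}d\nu\le nd\sqrt{2/k}$. The total error is at most $2k+nd\sqrt{2/k}\le4d\,n^{2/3}$.
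\end{proof}

The second lemma shows that deviations in different directions do not cancel in a mixture.

\begin{lemma}[Distance of a mixture]\label{lem:mix}
For a fixed state $\rho$, uniformly over probability measures $\mu$,
\[
\int\tfrac12\|\tau-\rho\|_1\,d\mu(\tau)\le\frac1n\Big\|\int\tau^{\otimes n}d\mu(\tau)-\rho^{\otimes n}\Big\|_{W_1}+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\zeta>0$. By compactness, there are single-site tests $M_1,\dots,M_N$ such that $\max_j\Tr M_j(\tau-\rho)\ge\frac12\|\tau-\rho\|_1-\zeta$ for all $\tau$. With $t=n^{-1/2}$, put
\[
H_j=\sum_{i=1}^n\big(M_j-\Tr[\rho M_j]\,\id\big)_i,\qquad H=\frac1t\log\sum_{j=1}^Ne^{tH_j}.
\]
Each $e^{tH_j}$ lies in $\mathcal A_t$, and hence so does their sum. By~\eqref{eq:lip}, $\|H\|_\Lip\le1$. Operator monotonicity gives $H\ge H_j$ for every $j$, so
\[
\Tr\tau^{\otimes n}H\ge n\big(\tfrac12\|\tau-\rho\|_1-\zeta\big).
\]
Hoeffding's lemma gives $\Tr\rho^{\otimes n}e^{tH_j}\le e^{nt^2/8}$. By Jensen's inequality, $\Tr\rho^{\otimes n}H\le\sqrt n\,(\log N+\frac18)$. Using $H$ in the definition of $\|\cdot\|_{W_1}$ proves the claim with error $\zeta+(\log N+\frac18)/\sqrt n$. Since $\zeta$ is arbitrary, the lemma follows.
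\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $K_x$ be the set of states $\tau$ with $\frac12\|\tau-\rho\|_1\le x$, and put $a_n(x)=\min_{\tau\in K_x}D(\tau^{\otimes n}\|\Sn)$. If $0\le x<y$ and $\tau\in K_y$, then $\rho+\frac xy(\tau-\rho)$ lies in $K_x$ and is within trace distance $y-x$ of $\tau$. Proposition~\ref{prop:cont} therefore gives
\begin{equation}\label{eq:an}
0\le a_n(x)-a_n(y)\le n\,g(y-x)\qquad(0\le x\le y).
\end{equation}

\emph{Converse.} Let $t\in(\e,1)$, and let $\tau\in K_{\delta/t}$ attain $a_n(\delta/t)$. By (W2), the state $(1-t)\rho^{\otimes n}+t\tau^{\otimes n}$ belongs to $\mathcal B_n$. A test with type~I error at most $\e$ on this state has error at most $\e/t<1$ on $\tau^{\otimes n}$. Since $\kappa(\tau^{\otimes n})\le1/(2\sqrt n)$ for every $\tau$, Theorem~\ref{thm:main} and~\eqref{eq:an} give
\[
D_H^\e(\mathcal B_n\|\Sn)\le D_H^{\e/t}(\tau^{\otimes n}\|\Sn)\le a_n(\delta/\e)+n\,g(\delta/\e-\delta/t)+o(n).
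\]
Now let $t$ decrease to $\e$.

\emph{Achievability.} Fix $x>\delta/\e$ and put $\eta=(\e-\delta/x)/3>0$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:cara},
\[
D_H^\eta\big(\{\tau^{\otimes n}:\tau\in K_x\}\,\big\|\,\Sn\big)\ge a_n(x)-o(n).
\]
Let $\mathcal M_n$ consist of the mixtures $\int\tau^{\otimes n}d\mu$ for which $\mu$ has mass at most $\delta/x+\eta$ outside $K_x$. An optimal test for the last display has type~I error at most $\delta/x+2\eta=\e-\eta$ on $\mathcal M_n$. Apply Theorem~\ref{thm:stab} to $\mathcal M_n$ with radius $\delta_n=4d\,n^{-1/3}$. We obtain tests $T_n$ with type~I error at most $\e$ on $\mathcal M_n^{[\delta_n]}$ and with $-\log\beta(T_n)\ge a_n(x)-o(n)$.

Let $\rho_n\in\mathcal B_n$. Then $\mathcal P(\rho_n)\in\mathcal B_n$ by (W2). By Lemma~\ref{lem:dF}, $\mathcal P(\rho_n)$ is within $n\delta_n$ of a mixture $\int\tau^{\otimes n}d\mu$. Lemma~\ref{lem:mix} gives $\int\frac12\|\tau-\rho\|_1d\mu\le\delta+o(1)$, uniformly in $\rho_n$. By Markov's inequality, the mixture lies in $\mathcal M_n$ once $n$ exceeds a threshold independent of $\rho_n$. For such $n$,
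\[
\Tr\rho_n\mathcal P(T_n)=\Tr\mathcal P(\rho_n)T_n\ge1-\e\qquad\forall\rho_n\in\mathcal B_n .
\]
By (TW), $\beta(\mathcal P(T_n))\le\beta(T_n)$. With~\eqref{eq:an}, this yields
\[
D_H^\e(\mathcal B_n\|\Sn)\ge a_n(\delta/\e)-n\,g(x-\delta/\e)-o(n).
\]
Letting $x$ decrease to $\delta/\e$ proves~\eqref{eq:ball}. The uniform convergence in Lemma~\ref{lem:cara} then gives~\eqref{eq:ball2}.
\end{proof}

\end{document}
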